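\documentclass{elsarticle}

\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newcommand{\esp}{\mathsf{E}}
\newcommand{\Nr}{N_\text{ref}}
\newcommand{\Nt}{N_\text{test}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
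\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the mean-square model for online change-point detection with kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
NOUGAT detects changes in a data stream by tracking a kernel estimate of the density ratio between two sliding windows. Ferrari, Richard, Bourrier and Bouchikhi derived a model of its mean-square behavior by evaluating four matrices, first without a change and then for each of four positions of the change-point. This paper obtains the whole model from one observation: once the weights are held fixed, the gradient and the test statistic are sums of independent terms, whose covariances add. The proof has no case distinction and allows every sample to have its own distribution. It also shows that the original statement must be corrected in three places: a time index, a sign, and the variance of the statistic. Exactly solvable examples prove that each correction is necessary.
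\end{abstract}

\end{frontmatter}

\section{Introduction}

A change-point is an instant at which a data stream passes from one distribution to another. When no parametric model of these distributions is available, kernel methods can detect the change by comparing recent samples with older ones~\cite{Harchaoui,Li}. One family of such methods estimates the ratio of the two densities directly~\cite{Liu}. The NOUGAT algorithm~\cite{B18,B19} does so online, with one gradient step per sample.

Ferrari, Richard, Bourrier and Bouchikhi~\cite{FRBB} analyzed NOUGAT under independence assumptions of the kind used in adaptive filtering. Their main result, Proposition~2 of~\cite{FRBB}, gives a recursion for the correlation matrix of the weights, and the variance of the test statistic, in the presence of a change-point. Their Proposition~1 covers the null hypothesis. The recursion involves four matrices $\bT$, $\bQ$, $\bZ$ and $\bN$. Each is given in four time regimes, which makes sixteen formulas.

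We replace these calculations by a single one. The statement of~\cite{FRBB} cannot be proved exactly as printed, because it is false in three places:
\begin{itemize}
\item[i)] the step from $t$ to $t+1$ must use the contents of the windows at time $t+1$, not at time $t$;
\item[ii)] the sign of $\bN$ must be reversed;
\item[iii)] the variance formula omits the correlation that the common weight vector creates between the terms of the statistic, and a further term when the test window contains the change.
\end{itemize}
We prove both propositions in full with these corrections. The expressions of $\bT$, $\bQ$ and $\bZ$, and the recursion under the null hypothesis, come out as printed.

Section~\ref{sec:algo} recalls the algorithm and earlier work. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:examples} gives counterexamples to the uncorrected formulas, and Section~\ref{sec:conclusion} concludes.

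\section{The NOUGAT algorithm}
\label{sec:algo}

This section fixes the notation, defines the algorithm, and describes the origin of the ideas used below.

\subsection{Problem formulation}

The observations $\by_i\in\mathbb{R}^k$ are independent, and $\by_i$ has density $q_i$. A kernel $\kappa$ and a fixed dictionary $\{\by_{\omega_\ell}\}_{\ell=1}^L$ define the features
\[
\bkappa(\by)=[\kappa(\by,\by_{\omega_1}),\ldots,\kappa(\by,\by_{\omega_L})]^\top,
\qquad \bkappa_i=\bkappa(\by_i).
\]
We suppose that $\esp\|\bkappa_i\|^4<\infty$, which is needed for the moments in the model to exist. At time $t\geq 0$, the test window $\mathcal{T}_t$ consists of the last $\Nt$ indices up to and including $t$. The reference window $\mathcal{R}_t$ consists of the $\Nr$ indices before those. Set
\begin{gather*}
\bH^\text{ref}_t=\frac{1}{\Nr}\sum_{i\in\mathcal{R}_t}\bkappa_i\bkappa_i^\top,\qquad
\bh^\text{ref}_t=\frac{1}{\Nr}\sum_{i\in\mathcal{R}_t}\bkappa_i,\\
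\bh^\text{test}_t=\frac{1}{\Nt}\sum_{i\in\mathcal{T}_t}\bkappa_i,\qquad
\be_t=\bh^\text{ref}_t-\bh^\text{test}_t.
\end{gather*}

\subsection{Weight update and test statistic}

Given a step size $\mu>0$ and a regularization parameter $\nu\geq0$, the weights and the test statistic are
\begin{align}
\btheta_{t+1}&=(1-\mu\nu)\btheta_t-\mu\big(\bH^\text{ref}_{t+1}\btheta_t+\be_{t+1}\big),\label{update}\\
g_t&=\btheta_t^\top\bh^\text{test}_t.\label{stat}
\end{align}
For square-integrable $\btheta_t$ we write
\[
\bm_t=\esp\{\btheta_t\},\quad \bC_t=\esp\{\btheta_t\btheta_t^\top\},\quad
\bP_t=\bC_t-\bm_t\bm_t^\top,\quad \bc_t=\vect(\bC_t),
\]
where $\vect$ stacks the columns of a matrix.

\subsection{Related works}

The model, and its expression through $\bT$, $\bQ$, $\bZ$ and $\bN$, are due to~\cite{FRBB}. We know of no other derivation of it. For a related detector on graphs, de la Concha, Kalogeratos and Vayatis~\cite{Concha} bound the mean squared norm of the weights under the null hypothesis. The derivation in~\cite{FRBB} expands uncentered products of window averages, one matrix at a time. Every pair of samples then contributes, and the pairs have to be counted according to their windows and distributions. The four regimes are treated separately for this reason.

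Our tools are classical: conditioning, and Bienaym\'e's identity for the covariance of an independent sum. Splitting a stochastic gradient into its mean and a batch noise is also standard in the study of mini-batch gradient descent~\cite{Jain,Ma,Mulayoff}. In particular, the form~\eqref{S} of the transition matrix has a direct counterpart in the work of Ma and Ying~\cite{Ma}, restated in~\cite{Mulayoff}. Our contribution is to apply this splitting to one vector that carries $\bT$, $\bQ$ and $\bZ$ together, without assuming identically distributed samples. No result of the cited papers is used in the proof.

\section{Theoretical analysis}
\label{sec:analysis}

We first treat arbitrary densities $q_i$. The two propositions then follow by substitution. Fix $t$, let $\btheta_t$ be square-integrable, and consider the assumptions:
\begin{itemize}
\item[(A1)] $\btheta_t$ is independent of the pair $(\bH^\text{ref}_{t+1},\be_{t+1})$;
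\item[(A2)] $\btheta_t$ is independent of $\bh^\text{test}_t$.
\end{itemize}
Assumption (A1) is the Modified Independence Assumption (MIA) as it is used in~\cite{FRBB}. The wording there mentions only $\bH^\text{ref}_{t+1}$, but the MIA is also applied to $\be_{t+1}$ to evaluate $\bZ$ and $\bN$. Section~\ref{sec:mia} shows that the result is false under the narrower wording. Assumption (A2) is made in~\cite[Section~3.1]{FRBB} and concerns only the statistic. Both hold if each update and each evaluation of $g_t$ uses freshly drawn windows. For sliding windows they are idealizations, here as in~\cite{FRBB}.

\paragraph{The identity}
Let $\bw(\bx)$ be a function of $\bx\in\mathbb{R}^L$ and of random data independent of $\btheta_t$. Suppose that, for each deterministic $\bx$, it is a finite sum of independent square-integrable vectors, with covariance matrices $\bK_i(\bx)$. Put $\bar\bw(\bx)=\esp\{\bw(\bx)\}$. Covariances of independent vectors add, so
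\begin{equation}\label{key}
\esp\{\bw(\bx)\bw(\bx)^\top\}=\bar\bw(\bx)\bar\bw(\bx)^\top+\sum_i\bK_i(\bx).
\end{equation}
By independence and Fubini's theorem, $\esp\{\bw(\btheta_t)\bw(\btheta_t)^\top\}$ is the average of~\eqref{key} over the law of $\btheta_t$. Below, $\bw$ is affine in $\bx$ with square-integrable coefficients. The average therefore exists, and it is obtained by replacing $\bx\bx^\top$ by $\bC_t$ in the quadratic terms and $\bx$ by $\bm_t$ in the linear ones.

\paragraph{The weights}
Let $\bar\bH=\esp\{\bH^\text{ref}_{t+1}\}$ and $\bar\be=\esp\{\be_{t+1}\}$. Under (A1), the first two moments of~\eqref{update} are
\begin{align}
\bm_{t+1}&=(1-\mu\nu)\bm_t-\mu(\bar\bH\bm_t+\bar\be),\label{mean}\\
\bC_{t+1}&=(1-\mu\nu)^2\bC_t-\mu(1-\mu\nu)\big(\bar\bH\bC_t+\bC_t\bar\bH+\bN+\bN^\top\big)\nonumber\\
&\quad+\mu^2\big(\bT+\bQ+\bZ+\bZ^\top\big),\label{rec}
\end{align}
where
\[
\bN=\esp\{\be_{t+1}\btheta_t^\top\}=\bar\be\,\bm_t^\top,\qquad
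\begin{pmatrix}\bT&\bZ^\top\\ \bZ&\bQ\end{pmatrix}=\esp\{\bw(\btheta_t)\bw(\btheta_t)^\top\},
\]
and
\begin{equation}\label{stack}
\bw(\bx)=\begin{pmatrix}\bH^\text{ref}_{t+1}\bx\\ \be_{t+1}\end{pmatrix}
=\frac{1}{\Nr}\sum_{i\in\mathcal{R}_{t+1}}\begin{pmatrix}\bkappa_i\bkappa_i^\top\bx\\ \bkappa_i\end{pmatrix}
-\frac{1}{\Nt}\sum_{i\in\mathcal{T}_{t+1}}\begin{pmatrix}\bzero\\ \bkappa_i\end{pmatrix}.
\end{equation}
These are the recursion and the four matrices of~\cite[Eqs.~(25)--(29)]{FRBB}.

Each sample occurs once in~\eqref{stack}, so the terms are independent and only one sample needs to be examined. For $\bkappa=\bkappa(\by)$ with $\by\sim p$, let $\bh_p=\esp_p\{\bkappa\}$ and $\bH_p=\esp_p\{\bkappa\bkappa^\top\}$. The vector with components $\bkappa\bkappa^\top\bx$ and $\bkappa$ has mean components $\bH_p\bx$ and $\bh_p$. After averaging over $\bx$, the upper-left, lower-left and lower-right blocks of its covariance are therefore
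\begin{equation}\label{one}
\begin{aligned}
\bT_p&=\esp_p\{\bkappa\bkappa^\top\bC_t\,\bkappa\bkappa^\top\}-\bH_p\bC_t\bH_p,\\
\bZ_p&=\esp_p\{\bkappa\,\bm_t^\top\bkappa\bkappa^\top\}-\bh_p\bm_t^\top\bH_p,\\
\bSigma_p&=\bH_p-\bh_p\bh_p^\top.
\end{aligned}
\end{equation}
A test sample contributes only the last block. Since $\bar\bw(\bx)$ has components $\bar\bH\bx$ and $\bar\be$, the blocks of~\eqref{key} give
\begin{equation}\label{blocks}
\begin{aligned}
\bT&=\bar\bH\bC_t\bar\bH+\frac{1}{\Nr^2}\sum_{i\in\mathcal{R}_{t+1}}\bT_{q_i},\\
\bZ&=\bar\be\,\bm_t^\top\bar\bH+\frac{1}{\Nr^2}\sum_{i\in\mathcal{R}_{t+1}}\bZ_{q_i},\\
\bQ&=\bar\be\,\bar\be^\top+\frac{1}{\Nr^2}\sum_{i\in\mathcal{R}_{t+1}}\bSigma_{q_i}
+\frac{1}{\Nt^2}\sum_{i\in\mathcal{T}_{t+1}}\bSigma_{q_i}.
\end{aligned}
\end{equation}

\paragraph{The statistic}
Let $\bar\bh=\esp\{\bh^\text{test}_t\}$. Under (A2), $\esp\{g_t\}=\bar\bh^\top\bm_t$. Apply~\eqref{key} to the scalar $\bx^\top\bh^\text{test}_t$, whose terms have variances $\bx^\top\bSigma_{q_i}\bx/\Nt^2$. Averaging over $\bx$ and subtracting $(\bar\bh^\top\bm_t)^2$ gives
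\begin{equation}\label{var}
\var\{g_t\}=\bar\bh^\top\bP_t\bar\bh+\frac{1}{\Nt^2}\sum_{i\in\mathcal{T}_t}\tr(\bSigma_{q_i}\bC_t).
\end{equation}

This completes the proof of the model for arbitrary densities. To state the special cases in the notation of~\cite{FRBB}, put
\[
\bGamma_p=\esp_p\{\bkappa\bkappa^\top\otimes\bkappa\bkappa^\top\},\qquad
\bDelta_p=\esp_p\{\bkappa\bkappa^\top\otimes\bkappa\}.
\]
Since $\vect(\bA\bX\bB)=(\bB^\top\otimes\bA)\vect(\bX)$, the two expectations in~\eqref{one} equal $\vect^{-1}(\bGamma_p\bc_t)$ and $\vect^{-1}(\bDelta_p\bm_t)$.

\subsection{Behavior under the null hypothesis}

Let all the samples have the same density, and drop the subscript $p$. Then $\bar\bH=\bH$, $\bar\bh=\bh$ and $\bar\be=\bzero$.

\subsubsection{Mean analysis}

With $\bA=\bI-\mu(\bH+\nu\bI)$, equation~\eqref{mean} becomes $\bm_{t+1}=\bA\bm_t$. If (A1) holds at all times, a centered initialization thus gives $\bm_t=\bzero$ for every $t$. For any initialization, $\bm_t\to\bzero$ when the eigenvalues of $\mu(\bH+\nu\bI)$ lie in $(0,2)$.

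\subsubsection{Mean squared analysis}

Each sum in~\eqref{blocks} and~\eqref{var} now has equal terms. Hence $\bN=\bzero$ and
\begin{equation}\label{null}
\begin{aligned}
\bT&=\frac{1}{\Nr}\big(\vect^{-1}(\bGamma\bc_t)+(\Nr-1)\bH\bC_t\bH\big),\\
\bZ&=\frac{1}{\Nr}\big(\vect^{-1}(\bDelta\bm_t)-\bh\bm_t^\top\bH\big),\\
\bQ&=\Big(\frac{1}{\Nr}+\frac{1}{\Nt}\Big)(\bH-\bh\bh^\top).
\end{aligned}
\end{equation}
Vectorizing~\eqref{rec} proves the first proposition.

\begin{proposition}\label{prop1}
Under the null hypothesis and (A1),
\begin{equation}\label{vecrec}
\bc_{t+1}=\bS\bc_t+\mu^2\vect(\bQ)+\mu^2\vect(\bZ+\bZ^\top),
\end{equation}
where $\bQ$ and $\bZ$ are given by~\eqref{null} and
\begin{equation}\label{S}
\bS=\bA\otimes\bA+\frac{\mu^2}{\Nr}(\bGamma-\bH\otimes\bH).
\end{equation}
If $\bm_t=\bzero$, the last term of~\eqref{vecrec} vanishes and, under (A2),
\begin{equation}\label{var0}
\var\{g_t\}=\frac{1}{\Nt}\tr(\bH\bC_t)+\Big(1-\frac{1}{\Nt}\Big)\bh^\top\bC_t\bh.
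\end{equation}
\end{proposition}

The matrix $\bS$ is that of~\cite{FRBB}, because
\[
\bA\otimes\bA=(1-\mu\nu)^2\bI-\mu(1-\mu\nu)\,\bH\oplus\bH+\mu^2\,\bH\otimes\bH,
\]
with $\bH\oplus\bH=\bH\otimes\bI+\bI\otimes\bH$. The second term of~\eqref{var0} is missing from~\cite[Eq.~(40)]{FRBB}.

Suppose that the assumptions hold at all times. If $\bS$ has spectral radius less than one and $\bm_t\to\bzero$, then $\bZ\to\bzero$, and $\bc_t$ converges to $\mu^2(\bI-\bS)^{-1}\vect(\bQ)$. When $\bH+\nu\bI$ is positive definite, both conditions hold for small $\mu$, since $\bS=\bI-\mu(2\nu\bI+\bH\oplus\bH)+O(\mu^2)$. The same expansion gives
\[
\bC_\infty=\mu\bX+O(\mu^2),\qquad (\bH+\nu\bI)\bX+\bX(\bH+\nu\bI)=\bQ,
\]
as in~\cite{FRBB}. The limiting variance is~\eqref{var0} evaluated at $\bC_\infty$.

\subsection{Behavior in the presence of a change-point}

Let $q_i=p_0$ for $i<t_0$ and $q_i=p_1$ for $i\geq t_0$, and abbreviate the subscript $p_j$ to $j$. At time $s$, let $n_j$ and $n_j'$ be the numbers of samples with density $p_j$ in the test and reference windows:
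\begin{align*}
n_1&=\min\{(s-t_0+1)_+,\Nt\},&n_0&=\Nt-n_1,\\
n_1'&=\min\{(s-t_0-\Nt+1)_+,\Nr\},&n_0'&=\Nr-n_1',
\end{align*}
where $u_+=\max\{u,0\}$. Put $\bdelta=\bh_1-\bh_0$.

\subsubsection{Mean analysis}

The mean weights obey~\eqref{mean}, and $\esp\{g_t\}=\bar\bh^\top\bm_t$, with
\begin{align}
\bar\bH&=\frac{n_0'\bH_0+n_1'\bH_1}{\Nr},\quad
\bar\be=\Big(\frac{n_1'}{\Nr}-\frac{n_1}{\Nt}\Big)\bdelta&&(s=t+1),\label{bars}\\
\bar\bh&=\frac{n_0\bh_0+n_1\bh_1}{\Nt}&&(s=t).\label{barh}
\end{align}

\subsubsection{Mean squared analysis}

The terms of each sum in~\eqref{blocks} and~\eqref{var} take at most two values. Collecting equal terms proves the main result, for all positions of the change-point at once.

\begin{proposition}\label{prop2}
In the presence of a change-point at $t_0$ and under (A1), the matrix $\bC_{t+1}$ is given by~\eqref{rec} and~\eqref{bars}, where, with the counts at $s=t+1$,
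\begin{align*}
\bT&=\bar\bH\bC_t\bar\bH+\sum_{j=0}^1\frac{n_j'}{\Nr^2}\big(\vect^{-1}(\bGamma_j\bc_t)-\bH_j\bC_t\bH_j\big),\\
\bQ&=\bar\be\,\bar\be^\top+\sum_{j=0}^1\Big(\frac{n_j'}{\Nr^2}+\frac{n_j}{\Nt^2}\Big)(\bH_j-\bh_j\bh_j^\top),\\
\bZ&=\bar\be\,\bm_t^\top\bar\bH+\sum_{j=0}^1\frac{n_j'}{\Nr^2}\big(\vect^{-1}(\bDelta_j\bm_t)-\bh_j\bm_t^\top\bH_j\big),\\
\bN&=\bar\be\,\bm_t^\top.
\end{align*}
Under (A2), with $\bar\bh$ as in~\eqref{barh} and the counts at $s=t$,
\begin{equation}\label{var1}
\var\{g_t\}=\bar\bh^\top\bP_t\bar\bh+\sum_{j=0}^1\frac{n_j}{\Nt^2}\tr\big((\bH_j-\bh_j\bh_j^\top)\bC_t\big).
\end{equation}
\end{proposition}

For readers who wish to compare with the sixteen formulas of~\cite{FRBB}, \ref{app} multiplies out the products.

The value given in~\cite{FRBB} for $\Nt\var\{g_t\}$ is, in every regime,
\[
v_t=\frac{1}{\Nt}\tr\big((n_0\bH_0+n_1\bH_1)\bC_t\big)-(\bar\bh^\top\bm_t)^2.
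\]
This is the variance of a single evaluation $\btheta_t^\top\bkappa(\by)$, where $\by$ is independent of $\btheta_t$ and has density $(n_0p_0+n_1p_1)/\Nt$. Indeed, the two terms are its second moment and its squared mean. Dividing by $\Nt$ would be correct for an average of independent copies of this evaluation, but the terms of $g_t$ share the same $\btheta_t$. Inserting
\[
\frac{n_0\bh_0\bh_0^\top+n_1\bh_1\bh_1^\top}{\Nt}=\bar\bh\bar\bh^\top+\frac{n_0n_1}{\Nt^2}\bdelta\bdelta^\top
\]
into~\eqref{var1} gives the exact relation
\[
\var\{g_t\}=\frac{v_t}{\Nt}+\Big(1-\frac{1}{\Nt}\Big)\bar\bh^\top\bP_t\bar\bh
-\frac{n_0n_1}{\Nt^3}\,\bdelta^\top\bC_t\bdelta.
\]

\section{Model validation on exact examples}
\label{sec:examples}

The following examples run the sliding-window algorithm itself. Take $k=L=1$, the kernel $\kappa(y,y')=\operatorname{sgn}(y)\operatorname{sgn}(y')$, the dictionary $\{1\}$, and $\nu=0$. Almost surely $\kappa_i=\pm1$ and $H^\text{ref}_t=1$, so that
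\[
\theta_{t+1}=(1-\mu)\theta_t-\mu e_{t+1}.
\]

\subsection{Time index, sign and variance at a change-point}

Let $p_0$ be supported on the negative half-line and $p_1$ on the positive one. Take $\Nr=1$, $\Nt=2$, $\mu=1/2$, $\theta_0=0$ and $t_0\geq1$. All features and weights are deterministic, so (A1) and (A2) hold. We have $\theta_t=0$ for $t<t_0$, and
\[
e_{t_0}=-1,\qquad\theta_{t_0}=\tfrac12,\qquad e_{t_0+1}=-2,\qquad\theta_{t_0+1}=\tfrac54.
\]
\begin{itemize}
\item[i)] At $t=t_0-1$, the case ``$t<t_0$'' of~\cite[Proposition~2]{FRBB} gives $C_{t_0}=0$. The true value is $1/4$.
\item[ii)] At $t=t_0$, Proposition~\ref{prop2} gives $T=1/4$, $Q=4$, $Z=-1$ and $N=-1$. Then~\eqref{rec} yields $C_{t_0+1}=9/16-N=25/16$, as it should. With the time index corrected but the printed sign of $N$, this second moment would be $-7/16$.
\item[iii)] The statistic $g_{t_0}$ is deterministic, and~\eqref{var1} gives variance zero. The printed formula gives $v_{t_0}/2=1/8$.
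\end{itemize}

\subsection{Variance under the null hypothesis}

Let all samples be positive, let $\mu=1/2$, and let $\theta_0=\pm1$ with equal probabilities. The features are constant, so (A1) and (A2) hold. Here $m_t=0$, and $g_t=\theta_t=2^{-t}\theta_0$ has variance $4^{-t}$, in agreement with~\eqref{var0}. Equation~(40) of~\cite{FRBB} gives $4^{-t}/\Nt$.

\subsection{Role of the independence assumption}
\label{sec:mia}

Let the samples have a common symmetric density, and take $\Nr=\Nt=1$, $\theta_0=0$ and $0<\mu<1$. Then $m_t=0$, and $\theta_t$ is independent of the constant $H^\text{ref}_{t+1}$. However, $e_{t+1}=\kappa_t-\kappa_{t+1}$ and $\esp\{\kappa_t\theta_t\}=\mu$ for $t\geq1$. For such $t$ we get $N=\mu$ and
\[
C_{t+1}=(1-\mu)^2C_t+2\mu^3,
\]
whereas~\eqref{vecrec} would give $C_{t+1}=(1-\mu)^2C_t+2\mu^2$. Thus $\be_{t+1}$ cannot be omitted from (A1). The two limits differ by the factor $\mu$, so in this example a small step size does not make (A1) a good approximation.

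\section{Conclusion}
\label{sec:conclusion}

We proved the mean-square model of NOUGAT, with three necessary corrections, by applying the additivity of covariance once to the gradient and once to the statistic. Since~\eqref{blocks} and~\eqref{var} hold for arbitrary densities, they also cover several change-points within a window and gradual drift. The model remains conditional on (A1) and (A2). A general analysis that accounts for the overlap of successive windows is left for future work.

\appendix

\section{Expanded form of $\bT$, $\bQ$, $\bZ$ and $\bN$}
\label{app}

This appendix serves only for comparison with~\cite{FRBB}. Let $s=t+1$. If $s<t_0$ or $s\geq t_0+\Nt+\Nr$, Proposition~\ref{prop2} reduces to $\bN=\bzero$ and~\eqref{null}, for $p_0$ or $p_1$ respectively. These are the first and fourth cases of~\cite[Proposition~2]{FRBB}.

If $t_0\leq s<t_0+\Nt$, then $\bar\bH=\bH_0$ and $\bar\be=-n_1\bdelta/\Nt$. The matrix $\bT$ is as in~\eqref{null} for $p_0$, and
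\begin{align*}
\bQ&=\Big(\frac{n_0}{\Nt^2}+\frac1{\Nr}\Big)\bH_0+\frac{n_1}{\Nt^2}\bH_1
+\frac{n_1(n_1-1)}{\Nt^2}\bh_1\bh_1^\top\\
&\quad+\Big(\frac{n_1^2-n_0}{\Nt^2}-\frac1{\Nr}\Big)\bh_0\bh_0^\top
-\frac{n_1^2}{\Nt^2}(\bh_0\bh_1^\top+\bh_1\bh_0^\top),\\
\bZ&=\Big(\frac{n_1}{\Nt}-\frac1{\Nr}\Big)\bh_0\bm_t^\top\bH_0
-\frac{n_1}{\Nt}\bh_1\bm_t^\top\bH_0+\frac{1}{\Nr}\vect^{-1}(\bDelta_0\bm_t),\\
\bN&=-\frac{n_1}{\Nt}(\bh_1-\bh_0)\bm_t^\top.
\end{align*}
Since $n_0+n_1=\Nt$, this is the second case, with the sign of $\bN$ reversed.

If $t_0+\Nt\leq s<t_0+\Nt+\Nr$, write $a=n_0'$ and $b=n_1'$. Then $\bar\be=-a\bdelta/\Nr$, and
\begin{align*}
\Nr^2\,\bT&=\vect^{-1}\big((a\bGamma_0+b\bGamma_1)\bc_t\big)+a(a-1)\bH_0\bC_t\bH_0\\
&\quad+b(b-1)\bH_1\bC_t\bH_1+ab\,(\bH_0\bC_t\bH_1+\bH_1\bC_t\bH_0),\\
\bQ&=\frac{a}{\Nr^2}\bH_0+\Big(\frac{b}{\Nr^2}+\frac1{\Nt}\Big)\bH_1+\frac{a(a-1)}{\Nr^2}\bh_0\bh_0^\top\\
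&\quad+\Big(\frac{a^2-b}{\Nr^2}-\frac1{\Nt}\Big)\bh_1\bh_1^\top
-\frac{a^2}{\Nr^2}(\bh_0\bh_1^\top+\bh_1\bh_0^\top),\\
\Nr^2\,\bZ&=\vect^{-1}\big((a\bDelta_0+b\bDelta_1)\bm_t\big)+a(a-1)\bh_0\bm_t^\top\bH_0\\
&\quad+ab\,\bh_0\bm_t^\top\bH_1-a^2\bh_1\bm_t^\top\bH_0-b(a+1)\bh_1\bm_t^\top\bH_1,\\
\bN&=-\frac{a}{\Nr}(\bh_1-\bh_0)\bm_t^\top.
\end{align*}
Since $a+b=\Nr$, this is the third case, again with the sign of $\bN$ reversed.

\begin{thebibliography}{10}

\bibitem{Harchaoui}
Z.~Harchaoui, F.~Bach, \'E.~Moulines, Kernel change-point analysis, in: Advances in Neural Information Processing Systems, 2008, pp.~609--616.

\bibitem{Li}
S.~Li, Y.~Xie, H.~Dai, L.~Song, Scan $B$-statistic for kernel change-point detection, arXiv:1507.01279.

\bibitem{Liu}
S.~Liu, M.~Yamada, N.~Collier, M.~Sugiyama, Change-point detection in time-series data by relative density-ratio estimation, Neural Networks 43 (2013) 72--83.

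\bibitem{B18}
I.~Bouchikhi, A.~Ferrari, C.~Richard, A.~Bourrier, M.~Bernot, Non-parametric online change-point detection with kernel LMS by relative density ratio estimation, in: IEEE Statistical Signal Processing Workshop, 2018.

\bibitem{B19}
I.~Bouchikhi, A.~Ferrari, C.~Richard, A.~Bourrier, M.~Bernot, Kernel based online change point detection, in: European Signal Processing Conference, 2019.

\bibitem{FRBB}
A.~Ferrari, C.~Richard, A.~Bourrier, I.~Bouchikhi, Online change-point detection with kernels, arXiv:2002.02704. All equation numbers and corrections refer to the arXiv text.

\bibitem{Concha}
A.~de~la Concha, A.~Kalogeratos, N.~Vayatis, Online non-parametric change-point detection for heterogeneous data streams observed over graph nodes, arXiv:2110.10518.

\bibitem{Jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, A.~Sidford, Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification, Journal of Machine Learning Research (2018), arXiv:1610.03774.

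\bibitem{Ma}
C.~Ma, L.~Ying, On linear stability of SGD and input-smoothness of neural networks, in: Advances in Neural Information Processing Systems, 2021.

\bibitem{Mulayoff}
R.~Mulayoff, T.~Michaeli, Exact mean square linear stability analysis for SGD, in: Conference on Learning Theory, 2024, arXiv:2306.07850.

\end{thebibliography}

\end{document}
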